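# Fourier extensions of arbitrary length at the arithmetic cost of the FFT

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier extension of a function sampled at equispaced points of $[-1,1]$ is a regularized least squares fit by $N$ Fourier modes that are periodic on $[-T,T]$. For fixed $T$, oversampling ratio and accuracy, Matthysen and Huybrechs compute it in $\mathcal O(N\log^2N)$ operations. We give two faster deterministic algorithms for their problem, again with $T$ and the oversampling ratio fixed.

The first returns the Tikhonov solution exactly, for every regularization parameter including zero, in $\mathcal O(N\log N)$ operations. The second approximates the truncated SVD solution. It needs one FFT and $\mathcal O(N)$ further operations if the cutoff and the tolerance are at least $N^{-c}$, and $\mathcal O(N\log N)$ operations if they are at least $\exp(-N^{1/9})$. We also prove a converse: at polynomial accuracy, the truncated SVD solution and the partial Fourier transform of the data have the same complexity up to an additive $\mathcal O(N)$. All counts include precomputation and refer to exact arithmetic at unit cost.

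## 1. Introduction

A smooth function on $[-1,1]$ that is not periodic can still be approximated rapidly by a Fourier series, provided the series has a longer period $2T$. Such an approximation is called a Fourier extension (FE) [7, 8]. With equispaced data, its coefficients solve a least squares problem $Ax\approx b$, where $A$ is an $M\times N$ block of the DFT matrix of order $L$. This block is exponentially ill-conditioned, so the problem is regularized, usually by discarding the singular values below a cutoff $\tau$ [1]. In this introduction we take $L=\mathcal O(N)$.

Lyon [16] gave an $\mathcal O(N\log^2N)$ algorithm for $T=2$. The main result of Matthysen and Huybrechs [18] is the same bound for general $T$. Most singular values of $A$ are nearly $0$ or nearly $1$, and their two algorithms treat the remaining ones, the plunge region, separately. This region contains $\mathcal O(\log N\log(1/\tau))$ singular values [26], and each costs at least one FFT. The operation count therefore grows to at least order $N\log^3N$ when $\tau$ is a negative power of $N$.

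Later solvers retain the factor $\log^2N$. The AZ algorithm [9] extends the second method of [18] and again uses a fast product for each plunge vector. The fast Slepian transform [15] applies regularized inverses of the continuous prolate matrix to accuracy $\varepsilon$ in $\mathcal O(N\log N\log(1/\varepsilon))$ operations, after $\mathcal O(N\log^2N\log(1/\varepsilon))$ operations of precomputation. Superfast Toeplitz solvers [2, 24] find the Tikhonov solution exactly in $\mathcal O(N\log^2N)$ operations. The cost $\mathcal O(N\log N)$ is known for interpolation, $M=N$ [6]. It is also reached by methods that extend the data from samples near the boundary [25], but these compute a different approximation.

We prove three results, all in exact arithmetic and with precomputation included.

1. **Exact solution (Theorem 1).** For every $\lambda\ge0$, the minimizer of $\|Ax-b\|^2+\lambda\|x\|^2$ can be computed exactly with one FFT, four convolutions and $\mathcal O(N)$ further operations.

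2. **Truncated SVD (Theorem 2).** Let $0<\tau,\varepsilon\le\frac12$ and $\ell=\log(L/(\tau\varepsilon))$. The truncated SVD solution can be computed with error at most $\varepsilon\|b\|$ using the single product $A^*b$ and
$$\mathcal O\big(N\log(2+\ell/\log N)+\ell^9\big)$$
further operations. This overhead is $\mathcal O(N)$ if $\tau,\varepsilon\ge N^{-c}$ for a fixed $c$.

3. **A converse (Theorem 3).** At the same overhead, $A^*b$ can be recovered from such a solution with error at most $(\tau+2\varepsilon)\|b\|$. At polynomial accuracy the second algorithm is therefore optimal up to an additive $\mathcal O(N)$, whatever the true complexity of the product $A^*b$ may be.

The first approach rests on the fact that $A^*A+\lambda I$ is both Toeplitz and Cauchy-like. Together, the two structures reduce each step of the Levinson recursion to a bounded number of operations. This is an instance of the ladder operator method for orthogonal polynomials on the unit circle [13]. Nonlinear recurrences for reflection coefficients are known for a constant weight on an arc [17], for other semi-classical weights [10], and in a $q$-difference setting [4]. We derive a version for the regularized discrete problem in which no divisor can vanish, and turn it into a solver.

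The second approach keeps the idea of [18] of isolating the plunge region with a polynomial in the matrix. It then works with geometric sequences, whose inner products have closed forms, so that no plunge vector of length $N$ is ever formed.

### 1.1. Overview of the paper

The problem and the model of computation are set out in §2. The properties of the prolate matrix that we need are proved in §3. The algorithms and the converse follow in §4, and their limitations are discussed in §5.

## 2. Fourier extensions

### 2.1. Problem formulation

Let $N=2n+1$ and $M=2m+1$. As in [18], we assume that $L=2Tm$ is an integer, and we take $3\le N\le M<L$. Put $q=e^{2\pi\mathrm i/L}$. Sampling the modes $e^{\mathrm i\pi(k-n)x/T}$ at the points $l/m$ gives, after scaling,
$$A_{l,k}=L^{-1/2}q^{l(k-n)},\qquad -m\le l\le m,\quad 0\le k<N.$$
The vector $b\in\mathbb C^M$ of scaled samples is arbitrary. A star denotes the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm.

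The matrix $A$ is a block of a unitary matrix, so $\|A\|\le1$. It has full column rank, being a row-scaled Vandermonde matrix with distinct nodes. The product $y=A^*b$ takes one FFT of length $L$. The matrix $G=A^*A$ is the periodic prolate matrix,
$$G_{jk}=c_{k-j},\qquad c_k=\frac1L\sum_{l=-m}^mq^{lk}=\frac{\sin(\pi Mk/L)}{L\sin(\pi k/L)},\qquad c_0=\frac ML. \tag{2.1}$$

### 2.2. Regularization and cost

Write $A=\sum_i\sigma_iu_iv_i^*$ for the SVD. The truncated SVD solution and the Tikhonov solution are
$$x_\tau=\sum_{\sigma_i>\tau}\frac{u_i^*b}{\sigma_i}\,v_i,\qquad x^\lambda=(G+\lambda I)^{-1}A^*b.$$
With $\lambda=\tau^2$, both have residual at most $\|b-Av\|+\tau\|v\|$ for every $v$. For $x_\tau$ see [9, Lemma 3.3]; for $x^\lambda$ it follows from the minimizing property. Estimates of this kind underlie the convergence theory in [1].

We count exact complex arithmetic operations, conjugations and comparisons of real numbers, each at unit cost. The required roots of unity are given. The second approach also takes square roots and real exponentials, in a number polynomial in $\ell$. Implied constants are absolute unless stated otherwise.

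## 3. The periodic prolate matrix

### 3.1. The Szegő recurrence in linear time

Let $H$ be a Hermitian Toeplitz matrix of order $N$, and let $\mathcal P_\nu$ denote the polynomials of degree at most $\nu$. Identify $\mathcal P_{N-1}$ with $\mathbb C^N$ and put $\langle f,g\rangle=g^*Hf$. Then $\langle zf,zg\rangle=\langle f,g\rangle$ on $\mathcal P_{N-2}$.

The Szegő, or Levinson, recurrence [21] starts from $\Phi_0=\Psi_0=1$ and $h_0=H_{00}$. As long as $h_\nu\ne0$ and $\nu\le N-2$, it sets $\alpha_\nu=\langle z\Phi_\nu,\Psi_\nu\rangle/h_\nu$ and
$$\Phi_{\nu+1}=z\Phi_\nu-\alpha_\nu\Psi_\nu,\qquad \Psi_{\nu+1}=\Psi_\nu-\bar\alpha_\nu z\Phi_\nu,\qquad h_{\nu+1}=(1-|\alpha_\nu|^2)h_\nu. \tag{3.1}$$
The usual induction, which does not need $H$ to be definite, shows the following.

- $\Phi_\nu$ is monic of degree $\nu$ and orthogonal to $1,\dots,z^{\nu-1}$.
- $\Psi_\nu\in\mathcal P_\nu$ has constant term $1$ and is orthogonal to $z,\dots,z^\nu$.
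- $\langle\Phi_\nu,\Phi_\nu\rangle=\langle\Psi_\nu,\Psi_\nu\rangle=h_\nu$.

In particular, $h_0\cdots h_\nu$ is the leading principal minor of order $\nu+1$.

We say that $H$ satisfies a *boundary relation of length $r$* if we are given distinct numbers $d_0,\dots,d_{N-1}$ and triples $(\gamma_s,\zeta_s,\eta_s)$ with
$$(d_k-d_j)H_{jk}=\sum_{s=1}^r\gamma_s\zeta_s^k\bar\eta_s^{\,j},\qquad 0\le j,k<N. \tag{3.2}$$
Adding a real multiple of $I$ to $H$ does not change this relation. Summing the geometric series in (2.1) shows that $G$ satisfies it with $r=2$, $d_k=q^k$ and
$$(\gamma_1,\zeta_1,\eta_1)=(1/L,\;q^{m+1},\;q^{m}),\qquad(\gamma_2,\zeta_2,\eta_2)=(-1/L,\;q^{-m},\;q^{-m-1}). \tag{3.3}$$
Define linear maps by $Dz^k=d_kz^k$ and $\bar Dz^k=\bar d_kz^k$. Then (3.2) says that
$$\langle Df,g\rangle-\langle f,\bar Dg\rangle=\sum_s\gamma_sf(\zeta_s)\overline{g(\eta_s)},\qquad f,g\in\mathcal P_{N-1}. \tag{3.4}$$

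**Lemma 1.** *Under (3.2), the reflection coefficients satisfy*
$$\alpha_\nu=\frac{1}{(d_{\nu+1}-d_0)h_\nu}\sum_s\gamma_s\zeta_s\Phi_\nu(\zeta_s)\overline{\Psi_\nu(\eta_s)}. \tag{3.5}$$
*Hence $\mathcal O(rN)$ operations give all $h_\nu$ and the values of all $\Phi_\nu,\Psi_\nu$ at the points $\zeta_s,\eta_s$, up to $\nu=N-1$ or the first $\nu$ with $h_\nu=0$.*

*Proof.* Take $f=z\Phi_\nu$ and $g=\Psi_\nu$ in (3.4). Both are orthogonal to the span of $z,\dots,z^\nu$, and this span contains $Df-d_{\nu+1}f$ and $\bar Dg-\bar d_0g$. The left side of (3.4) is therefore $(d_{\nu+1}-d_0)\langle f,g\rangle$, which proves (3.5). Each step of the computation evaluates (3.5) and then applies (3.1) at the $2r$ points. ∎

The coefficients of the last pair of polynomials can be recovered from these values. The two-term representation (3.6) below is the Christoffel–Darboux formula.

**Lemma 2.** *If $H$ is positive definite and satisfies (3.2), then the coefficient vectors $\phi,\psi$ of $\Phi=\Phi_{N-1}$ and $\Psi=\Psi_{N-1}$ can be computed in $\mathcal O(rN)$ operations.*

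*Proof.* No $h_\nu$ vanishes, so Lemma 1 gives $h=h_{N-1}$ and the values of $\Phi,\Psi$ at all $\zeta_s,\eta_s$.

Let $K_\eta\in\mathcal P_{N-1}$ be the reproducing kernel, defined by $\langle K_\eta,g\rangle=\overline{g(\eta)}$ for $g\in\mathcal P_{N-1}$. Let $K^-_\eta$ be the kernel of $\mathcal P_{N-2}$. The kernel of $z\mathcal P_{N-2}$ is then $\bar\eta zK_\eta^-$. The orthogonal decompositions $\mathcal P_{N-1}=\mathcal P_{N-2}\oplus\mathbb C\Phi=z\mathcal P_{N-2}\oplus\mathbb C\Psi$ give
$$K_\eta=K_\eta^-+\overline{\Phi(\eta)}\,\Phi/h=\bar\eta zK_\eta^-+\overline{\Psi(\eta)}\,\Psi/h. \tag{3.6}$$

For $g\in\mathcal P_{N-1}$ we have $\bar Dg-\bar d_{N-1}g\in\mathcal P_{N-2}$, and hence $\langle\Phi,\bar Dg\rangle=d_{N-1}\langle\Phi,g\rangle$. By (3.4),
$$(D-d_{N-1})\Phi=\sum_s\gamma_s\Phi(\zeta_s)K_{\eta_s}. \tag{3.7}$$
For $g\in z\mathcal P_{N-2}$, both $g$ and $\bar Dg$ are orthogonal to $\Psi$. Since $(D-d_0)\Psi$ itself lies in $z\mathcal P_{N-2}$, (3.4) gives
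$$(D-d_0)\Psi=\sum_s\gamma_s\Psi(\zeta_s)\,\bar\eta_szK^-_{\eta_s}. \tag{3.8}$$

Let $\chi_{s,k}$ and $\kappa_{s,k}$ be the coefficients of $z^k$ in $K_{\eta_s}$ and $K^-_{\eta_s}$. Start from $\psi_0=1$ and $\kappa_{s,-1}=0$. Comparing coefficients in (3.6)–(3.8) gives, for $k=0,\dots,N-2$,
$$\begin{aligned}
\chi_{s,k}&=\bar\eta_s\kappa_{s,k-1}+\overline{\Psi(\eta_s)}\,\psi_k/h,\\
\phi_k&=(d_k-d_{N-1})^{-1}\textstyle\sum_s\gamma_s\Phi(\zeta_s)\chi_{s,k},\\
\kappa_{s,k}&=\chi_{s,k}-\overline{\Phi(\eta_s)}\,\phi_k/h,\\
\psi_{k+1}&=(d_{k+1}-d_0)^{-1}\textstyle\sum_s\gamma_s\Psi(\zeta_s)\bar\eta_s\kappa_{s,k}.
\end{aligned} \tag{3.9}$$
Evaluated in this order, the formulas are explicit and cost $\mathcal O(r)$ for each $k$. No divisor vanishes, and $\phi_{N-1}=1$. ∎

### 3.2. Locating the singular values

The solution $x_\tau$ is discontinuous in $\tau$. To respect a prescribed cutoff, we must know on which side of it each singular value lies. The next lemma is a quantitative form of a sign change argument that is familiar for Toeplitz eigenvalues; compare [23].

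**Lemma 3.** *If $0<t\le\frac12$ and $0\le w<t/L^2$, then $[t-w,t+w]$ contains at most one eigenvalue of $G$, counted with multiplicity.*

*Proof.* Otherwise the span of two eigenvectors contains a unit vector $v$ with last entry zero and $\|(G-t)v\|\le w$. Let $Z$ be the downward shift and put $u=Zv-\cos(\pi M/L)v$, so that $\|u\|\le2$.

Set $\hat v_l=L^{-1/2}\sum_kv_kq^{lk}$ for $-L/2<l\le L/2$. Then $\sum_l|\hat v_l|^2=1$, and the transform of $Zv$ is $q^l\hat v_l$. Hence
$$2w\ge\operatorname{Re}u^*(G-t)v=\sum_l(\mathbf 1_{|l|\le m}-t)\,\Delta_l\,|\hat v_l|^2,\qquad \Delta_l=\cos\frac{2\pi l}L-\cos\frac{\pi M}L.$$
The number $\Delta_l$ is positive for $|l|\le m$ and negative otherwise. As $M\pm2l$ is odd,
$$|\Delta_l|=2\left|\sin\frac{\pi(M+2l)}{2L}\sin\frac{\pi(M-2l)}{2L}\right|\ge2\sin^2\frac{\pi}{2L}\ge\frac2{L^2}.$$
The sum is therefore at least $2t/L^2$, a contradiction. ∎

**Lemma 4.** *For real $t$, the number $\#(t)$ of eigenvalues of $G$ greater than $t$ can be computed exactly in $\mathcal O(N+\log L)$ operations.*

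*Proof.* Apply Lemma 1 to $G-tI$. If no $h_\nu$ vanishes, then $\#(t)$ is the number of positive $h_\nu$, by Sylvester's law of inertia.

If some $h_\nu$ vanishes, then $t$ belongs to the set $\mathcal E$ of eigenvalues of leading principal submatrices of $G$. We show that distinct elements $t_1,t_2$ of $\mathcal E$ differ by more than $L^{-3L^3}$. The entries of $LG$ are sums of $M$ roots of unity in $\mathbb Z[q]$. So each $Lt_i$ is an algebraic integer of degree at most $N$ over $\mathbb Q(q)$, and all its conjugates have modulus at most $NM<L^2$. Thus $L(t_1-t_2)$ is a nonzero algebraic integer of degree at most $L^3$, with conjugates of modulus at most $L^3$. Their product is a nonzero integer, so $L|t_1-t_2|\ge L^{-3(L^3-1)}$, as required.

Consequently $t'=t+L^{-3L^3}$ lies outside $\mathcal E$ and satisfies $\#(t')=\#(t)$. We compute $t'$ by repeated squaring and run the recurrence once more. ∎

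**Remark 1.** The ordering theorem of [18] describes the plunge region by a range of indices, whose constants are chosen there by experiment. Lemma 4 finds this range exactly. The second run in its proof is never needed if $t$ is rational and $Lt$ is not an integer.

### 3.3. Approximation by geometric sequences

We obtain an exponential sum for the denominator in (2.1) from the trapezoidal rule. This is a standard device; see [3].

**Lemma 5.** *Let $J\ge1$ be an integer. For integers $|s|\le J^2$ put*
$$t_s=e^{s/J},\qquad\rho_s=e^{-t_s},\qquad\omega_s=\frac{t_s\rho_s}{J(1+\rho_s^L)}.$$
*Then $\sum_s\omega_s\le3$, and for $1\le k<L$,*
$$\Big|\frac{\pi}{L\sin(\pi k/L)}-\sum_s\omega_s\big(\rho_s^{k-1}+\rho_s^{L-1-k}\big)\Big|\le5e^{-J}.$$

*Proof.* Euler's integral $\int_0^\infty x^{a-1}(1+x)^{-1}dx=\pi/\sin\pi a$ gives
$$\frac{\pi}{L\sin(\pi k/L)}=\int_{-\infty}^\infty\frac{e^{-kt}}{1+e^{-Lt}}\,dt=\int_{-\infty}^\infty F(u)\,du,\qquad F(u)=\frac{t\,(e^{-kt}+e^{-(L-k)t})}{1+e^{-Lt}}\bigg|_{t=e^u}.$$
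We use [22, Theorem 5.1]. Suppose that $F$ is analytic in $|\operatorname{Im}u|<a$, tends to zero uniformly in this strip, and has $L^1$ norm at most $C$ on each horizontal line in it. Then the trapezoidal rule with step $1/J$ has error at most $2C/(e^{2\pi aJ}-1)$.

If $|\arg z|\le\pi/4$, then $|1+e^{-z}|\ge3/4$, because either $|\operatorname{Im}z|\le\pi/2$ or $\operatorname{Re}z>\pi/2$. So $|F|\le\frac83|t|e^{-|t|/\sqrt2}$ in the strip with $a=\pi/4$, and we may take $C=4$. The quadrature error is at most $8/(e^{\pi^2J/2}-1)\le e^{-J}$.

For real $u$ we have $te^{-t}\le e^{-|u|}$. The terms with $|s|>J^2$ therefore contribute at most $4e^{-J}$, and $\sum_s\omega_s\le J^{-1}\sum_se^{-|s|/J}\le3$. ∎

Such sums can be evaluated by local polynomial expansions, as in Rokhlin's fast Laplace transform [20]. We use blocks that are very short compared with their distance from the origin. Each term of the expansion then gains a power of $N$.

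**Lemma 6.** *Let $V=(\rho_s^j)$, with rows $0\le j<N$ and with $R_0$ columns, where $0<\rho_s\le1$. For each integer $p\ge1$ there is a real matrix $\tilde V$ that differs entrywise from $V$ by at most $N^{-p/3}$, such that a product with $\tilde V$ or $\tilde V^*$ costs*
$$\mathcal O\big(N\log2p+N^{2/3}p\,(R_0+\log2p)\big)$$
*operations, including setup.*

*Proof.* Let $\beta=\lceil N^{1/3}\rceil$. Keep the rows $j<\beta^2$ unchanged. For $j=a\beta+k$ with $a\ge\beta$ and $0\le k<\beta$, replace $\rho^j$ by
$$\rho^{a\beta}\sum_{\nu<p}\binom k\nu(\rho-1)^\nu.$$
Put $\xi=(1-\rho)\beta^2$. By Taylor's theorem the error is at most
$$\rho^{\beta^2}\binom kp(1-\rho)^p\le e^{-\xi}\frac{\xi^p}{p!}\,\beta^{-p}\le N^{-p/3}.$$

To form $\tilde Vx$, evaluate the unchanged rows directly, in $\mathcal O(\beta^2R_0)$ operations. There are at most $\beta^2$ blocks. All the numbers $e_{a,\nu}=\sum_s\rho_s^{a\beta}(\rho_s-1)^\nu x_s$ together cost $\mathcal O(\beta^2pR_0)$. In block $a$ it remains to evaluate
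$$\sum_{\nu<p}\binom k\nu e_{a,\nu}=k!\sum_{\nu\le\min(k,p-1)}\frac{e_{a,\nu}}{\nu!}\,\frac1{(k-\nu)!},\qquad0\le k<\beta.$$
Up to diagonal scalings, this is a product with a $\beta\times p$ Toeplitz matrix. Cutting it into $p\times p$ pieces and using convolutions costs $\mathcal O((\beta+p)\log2p)$. Adding up gives the bound. For $\tilde V^*$, apply the transposed factors in reverse order. ∎

## 4. Algorithms

Both approaches start from $y=A^*b$ and make no further use of $A$ or $b$.

### 4.1. Approach 1: exact inversion

**Theorem 1.** *For every $\lambda\ge0$, the Tikhonov solution $x^\lambda$ can be computed exactly from $y=A^*b$ with $\mathcal O(N)$ operations and four convolutions of length $N$. If $L=\mathcal O(N)$, the total cost is $\mathcal O(N\log N)$, uniformly in $\lambda$.*

*Proof.* The matrix $H=G+\lambda I$ is positive definite and satisfies the boundary relation (3.3). Lemmas 1 and 2 give $h$, $\phi$ and $\psi$ in $\mathcal O(N)$ operations.

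The kernel of §3.1 is $K_\eta(z)=\sum_{j,k}(H^{-1})_{jk}z^j\bar\eta^k$. Eliminating $K_\eta^-$ from (3.6) and comparing coefficients gives
$$H^{-1}-ZH^{-1}Z^*=h^{-1}\big(\psi\psi^*-(Z\phi)(Z\phi)^*\big).$$
Let $\mathcal L(v)$ be the lower triangular Toeplitz matrix with first column $v$. Multiply by $Z^k$ on the left and by $(Z^*)^k$ on the right, and sum over $k$. The result is the Gohberg–Semencul formula [11],
$$H^{-1}=h^{-1}\big(\mathcal L(\psi)\mathcal L(\psi)^*-\mathcal L(Z\phi)\mathcal L(Z\phi)^*\big). \tag{4.1}$$
Applying (4.1) to $y$ takes four convolutions. ∎

**Algorithm 1** (exact Tikhonov solution).

1. Compute $y=A^*b$.
2. Starting from $h_0=M/L+\lambda$, run (3.5) and (3.1) at the four points of (3.3).
3. Run (3.9) to obtain $\phi$ and $\psi$.
4. Return $H^{-1}y$ using (4.1).

### 4.2. Approach 2: a small model of the plunge region

Let $P=G-G^2$. This matrix is small outside the plunge region. We shall approximate $x_\tau$ by $y+g(G)Py$ for a suitable function $g$, and the next proposition evaluates such expressions.

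Its proof uses the fact that $P$ is the Gram matrix of an off-diagonal block of a projection, a device also used in [14]. A compression of $G$ may have spurious eigenvalues throughout $(0,1)$. They do no harm here, because the compression is only applied after $P$.

**Proposition 7.** *Let $0<\delta\le\frac14$, and put $\ell_\delta=\log(L/\delta)$, $J=\lceil\log(2L/\delta)\rceil$ and $R=4(2J^2+1)$. In $\mathcal O(\ell_\delta^9)$ operations one can compute $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_R)$ with $\theta_i\in[0,1]$, an $R\times R$ matrix $S$, and an implicit representation of an $N\times R$ matrix $\tilde Q$, with the following properties.*

*(i) A product with $\tilde Q$ or $\tilde Q^*$ costs $\mathcal O(N\log(2+\ell_\delta/\log N)+\ell_\delta^9)$ operations.*

*(ii) Suppose that $g:[0,1]\to\mathbb R$ satisfies $|g(t)|\le\Gamma$ and $|g(\theta_i)-g(t)|\le\Gamma|\theta_i-t|$ for all $i$ and all $t\in[0,1]$. Then*
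$$\|g(G)P-\tilde Qg(\Theta)S\tilde Q^*\|\le9\sqrt N\,\Gamma\delta.$$

*Proof.* **Step 1: factorization.** The matrix $B=(c_{k-j})_{0\le j,k<L}$ is an orthogonal projection. Write its first $N$ rows as $[\,G\;\;X\,]$. Then $P=XX^*$, and so $\|X\|\le\frac12$.

Put $\tilde c_0=c_0$ and, with the notation of Lemma 5,
$$\tilde c_k=\frac{\sin(\pi Mk/L)}\pi\sum_s\omega_s\big(\rho_s^{k-1}+\rho_s^{L-1-k}\big),\qquad1\le k<L.$$
The symmetric matrix $\tilde B=(\tilde c_{|k-j|})$ satisfies $\|B-\tilde B\|\le2Le^{-J}\le\delta$. Its blocks $\tilde G$ and $\tilde X$ are therefore within $\delta$ of $G$ and $X$.

With $\xi=e^{\mathrm i\pi M/L}$, expanding the sine gives $\tilde X=EY$. For each $s$ and each sign, $E$ has the two columns
$$\big(\xi^{\mp j}\rho_s^{N-1-j}\big)_{0\le j<N},\qquad\big(\xi^{\mp j}\rho_s^{j}\big)_{0\le j<N},$$
and the corresponding rows of $Y$ are
$$\pm\frac{\omega_s}{2\pi\mathrm i}\big(\xi^{\pm k}\rho_s^{k-N}\big)_{N\le k<L},\qquad\pm\frac{\omega_s}{2\pi\mathrm i}\big(\xi^{\pm k}\rho_s^{L-1-k}\big)_{N\le k<L}.$$
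Thus $E$ has $R$ columns. Summing the norms of the rows gives $\|Y\|\le2\sqrt L$.

**Step 2: the small matrices.** Each entry of $E^*E$, $YY^*$ and $E^*\tilde GE$ is a sum of $\mathcal O(R)$ terms. Each term is an explicit constant times a sum $\sum_{j<\nu}u^j$ or $\sum_{j<k<\nu}u^jv^k$, with $\nu\le L$. When $\nu$ increases by one, the triple
$$\Big(\sum_{j<k<\nu}u^jv^k,\;\;v^\nu\sum_{j<\nu}u^j,\;\;(uv)^\nu\Big)$$
is multiplied by a fixed $3\times3$ matrix. Repeated squaring therefore evaluates each term in $\mathcal O(\log L)$ operations, and all three matrices in $\mathcal O(R^3\log L)$.

Let $\mu=\delta/\sqrt L$. A Cholesky factorization gives $W$ with $WW^*=(E^*E+\mu^2I)^{-1}$. For the analysis, put $Q=EW$ and $\Pi=QQ^*$. The SVD of $E$ shows that
$$\|W\|\le1/\mu,\qquad\|Q\|\le1,\qquad\|I-\Pi\|\le1,\qquad\|(I-\Pi)E\|\le\mu/2.$$
Hence $\|(I-\Pi)X\|\le\delta+\mu\|Y\|/2\le2\delta$, and
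$$\|(I-\Pi)P\|\le\delta. \tag{4.2}$$

**Step 3: diagonalization.** Apply the classical Jacobi method [12] to the Hermitian matrix $Q^*\tilde GQ=W^*(E^*\tilde GE)W$, whose norm is at most $2$. Each rotation removes the largest off-diagonal entry. It costs $\mathcal O(R^2)$ and multiplies the squared Frobenius norm of the off-diagonal part by at most $1-R^{-2}$. After $\mathcal O(R^2\log(R/\delta))$ rotations that norm is at most $\delta$. The cost is $\mathcal O(\ell_\delta^9)$.

Absorb the rotations into $W$, which leaves $WW^*$ and $\Pi$ unchanged. Let $\theta_i$ be the point of $[0,1]$ nearest to the $i$th diagonal entry of $Q^*\tilde GQ$. The matrix $C=Q^*GQ$ has its diagonal in $[0,1]$ and is within $\delta$ of $Q^*\tilde GQ$. Therefore $\|C-\Theta\|\le3\delta$. Finally, set
$$S=Q^*\tilde X\tilde X^*Q=W^*(E^*E)(YY^*)(E^*E)W.$$
Then $\|S\|\le1$ and $\|S-Q^*PQ\|\le2\delta$.

**Step 4: fast products.** The matrix $E$ consists of four copies of the matrix $V$ of Lemma 6, with rows multiplied by unimodular numbers and possibly reversed. Replace each copy by $\tilde V$ to obtain $\tilde E$. Take the least $p\ge1$ with $\sqrt{NR}\,N^{-p/3}\le\delta\mu$, so that $p=\mathcal O(1+\ell_\delta/\log N)$.

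Then $\tilde Q=\tilde EW$ satisfies $\|\tilde Q-Q\|\le\delta$. Property (i) follows from Lemma 6 and the inequality $N^{2/3}\ell_\delta^3\le N+\ell_\delta^9$.

**Step 5: the error.** Let $F=Q^*P$. Since $P$ commutes with $G$,
$$\Theta F-FG=(\Theta-C)F+Q^*G(\Pi-I)P.$$
As $\|F\|\le\frac14$, this has norm at most $2\delta$ by (4.2), and hence Frobenius norm at most $2\sqrt N\delta$. For an eigenvector $v_k$ of $G$, the $i$th entries of $(g(\Theta)F-Fg(G))v_k$ and $(\Theta F-FG)v_k$ are
$$\big(g(\theta_i)-g(\sigma_k^2)\big)(Fv_k)_i\qquad\text{and}\qquad(\theta_i-\sigma_k^2)(Fv_k)_i.$$
The hypothesis on $g$ thus gives $\|g(\Theta)F-Fg(G)\|\le2\sqrt N\Gamma\delta$. We also have
$$\|F-SQ^*\|\le\|Q^*P(I-\Pi)\|+\|Q^*PQ-S\|\le3\delta.$$
Consecutive members of the list
$$Pg(G),\qquad QFg(G),\qquad Qg(\Theta)F,\qquad Qg(\Theta)SQ^*,\qquad\tilde Qg(\Theta)S\tilde Q^*$$
therefore differ in norm by at most $\Gamma\delta$, $2\sqrt N\Gamma\delta$, $3\Gamma\delta$ and $3\Gamma\delta$, respectively. This proves (ii). ∎

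**Theorem 2.** *Let $0<\tau,\varepsilon\le\frac12$ and $\ell=\log(L/(\tau\varepsilon))$. From $y=A^*b$, a vector $x$ with*
$$\|x-x_\tau\|\le\varepsilon\|b\|$$
*can be computed deterministically in*
$$\mathcal O\big(N\log(2+\ell/\log N)+\ell^9\big) \tag{4.3}$$
*operations. The map $y\mapsto x$ is linear and has norm at most $2\tau^{-2}$.*

*Proof.* Put $\Lambda=L/(\tau\varepsilon)\ge16$, and apply Proposition 7 with $\delta=\Lambda^{-16}$ and $\Gamma=\Lambda^{12}$. Then $\ell_\delta=\mathcal O(\ell)$ and $J\le18\log\Lambda$, so $R\le3888\log^2\Lambda\le\Lambda^4$. The error bound in (ii) becomes
$$9\sqrt N\,\Gamma\delta\le\Lambda^{-2}\le\tau\varepsilon/2. \tag{4.4}$$

We first move the cutoff away from the $\theta_i$ without crossing an eigenvalue of $G$. Let $w=\tau^2/(2L^2)$, and use Lemma 4 to compare $\#(\tau^2)$ with $\#(\tau^2+w)$.

- If they are equal, put $\mathcal I=[\tau^2,\tau^2+w]$.
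- Otherwise put $\mathcal I=[\tau^2-w,\tau^2]$. By Lemma 3, this interval contains no eigenvalue.

In both cases $\#(t)=\#(\tau^2)$ throughout $\mathcal I$. Among $R+1$ equispaced points of $\mathcal I$, including its endpoints, one is at distance at least $w/(2R)$ from every $\theta_i$. Call it $t_*$, and note that $\tau^2/2\le t_*\le\frac12$.

With $t_0=\varepsilon^2/4$, define
$$g(t)=\begin{cases}t^{-2},&t>t_*,\\[2pt]-\big((1-t)\max(t,t_0)\big)^{-1},&t\le t_*.\end{cases} \tag{4.5}$$
On $(t_*,1]$, the modulus and the Lipschitz constant of $g$ are at most $16\tau^{-6}$. On $[0,t_*]$ they are at most $36\varepsilon^{-4}$. Both bounds are at most $(\tau\varepsilon)^{-6}$. If $\theta_i$ and $t$ lie in different pieces, then
$$\frac{|g(\theta_i)-g(t)|}{|\theta_i-t|}\le2(\tau\varepsilon)^{-6}\,\frac{2R}w\le R\Lambda^8\le\Gamma.$$
So $g$ satisfies the hypothesis of (ii).

Let $f(t)=1+g(t)(t-t^2)$. For $t>t_*$ we have $f(t)=1/t$, and for $t\le t_*$ we have $f(t)=\max(0,1-t/t_0)$. Since $f(G)y=\sum_if(\sigma_i^2)\sigma_i(u_i^*b)v_i$, it follows that
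$$\|f(G)y-x_\tau\|\le\sqrt{t_0}\,\|b\|=\varepsilon\|b\|/2.$$
We return $x=y+\tilde Qg(\Theta)S\tilde Q^*y$. By (4.4) and $\|y\|\le\|b\|$, this is within $\varepsilon\|b\|/2$ of $f(G)y$. The map $y\mapsto x$ has norm at most $\|f(G)\|+1\le2\tau^{-2}$. The operation count follows from Proposition 7 and Lemma 4. ∎

**Algorithm 2** (truncated SVD solution).

1. Compute $y=A^*b$.
2. Compute $W$, $\Theta$ and $S$ as in Proposition 7, with $\delta=(\tau\varepsilon/L)^{16}$.
3. Choose $t_*$ using two eigenvalue counts, and define $g$ by (4.5).
4. Return $y+\tilde EWg(\Theta)SW^*\tilde E^*y$.

If $L=\mathcal O(N)$ and $\tau,\varepsilon\ge\exp(-N^{1/9})$, then $\ell^9=\mathcal O(N)$ and the whole algorithm costs $\mathcal O(N\log N)$. If $L\le N^c$ and $\tau,\varepsilon\ge N^{-c}$, then (4.3) is $\mathcal O_c(N)$.

### 4.3. Optimality

The reduction of §4.2 can be reversed.

**Theorem 3.** *Let $0<\tau,\varepsilon\le\frac12$. From any $x$ with $\|x-x_\tau\|\le\varepsilon\|b\|$, and without access to $b$, a vector $\tilde y$ with $\|\tilde y-A^*b\|\le(\tau+2\varepsilon)\|b\|$ can be computed within the bound (4.3).*

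*Proof.* Keep $\delta$ and $\Gamma$ from the preceding proof, and let $g_1(t)=-1/\max(t,\tau^2)$. Its modulus and Lipschitz constant are at most $\tau^{-4}\le\Gamma$. The function $f_1(t)=1+g_1(t)(t-t^2)$ takes values in $[0,1]$ and equals $t$ for $t\ge\tau^2$. Therefore
$$f_1(G)x_\tau=\sum_{\sigma_i>\tau}\sigma_i(u_i^*b)v_i,$$
which is within $\tau\|b\|$ of $A^*b$. Replacing $x_\tau$ by $x$ adds at most $\varepsilon\|b\|$ to the error. Since $\|x\|\le2\|b\|/\tau$, the bound (4.4) shows that $\tilde y=x+\tilde Qg_1(\Theta)S\tilde Q^*x$ is within $\varepsilon\|b\|$ of $f_1(G)x$. ∎

**Corollary 8.** *Consider a family of FE matrices with $L\le N^{\mathcal O(1)}$, and let $\mathcal F(N)\ge0$ be any function. The following statements are equivalent.*

*(a) For every $c>0$, the product $A^*b$ can be computed with error at most $N^{-c}\|b\|$ in $\mathcal F(N)+\mathcal O_c(N)$ operations.*

*(b) For every $c>0$ and all $\tau,\varepsilon\in[N^{-c},\frac12]$, the solution $x_\tau$ can be computed with error at most $\varepsilon\|b\|$ in $\mathcal F(N)+\mathcal O_c(N)$ operations.*

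*Proof.* Assume (a). Compute $A^*b$ with error at most $\varepsilon\tau^2\|b\|/4$, and apply Theorem 2 with tolerance $\varepsilon/2$. The norm bound in that theorem gives (b). Conversely, use (b) with $\tau=\varepsilon=N^{-c}/3$ and apply Theorem 3. ∎

**Remark 2.** No lower bound for the Fourier transform itself is asserted. A recent preprint [19] gives an exact DFT in $\mathcal O(N(\log N)^{1-10^{-13}})$ operations. For $L=\mathcal O(N)$, substituting it would give the same bound for Algorithm 1, and for Algorithm 2 at polynomial accuracy. None of our proofs depends on it.

### 4.4. Adaptation for the continuous FE and other sample sets

The proof of Theorem 1 uses only positive definiteness and (3.2). It solves any such Toeplitz system exactly in $\mathcal O(rN+N\log N)$ operations. Three further problems are covered in this way.

*The continuous FE.* For $T>1$, the Gram matrix has entries $\bar A_{jk}=\sin(\pi(k-j)/T)/(\pi(k-j))$ and diagonal $1/T$, and it is positive definite. With $\zeta=e^{\mathrm i\pi/T}$,
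$$(k-j)\bar A_{jk}=\frac1{2\pi\mathrm i}\big(\zeta^k\bar\zeta^{\,j}-\bar\zeta^{\,k}\zeta^j\big).$$
This is a boundary relation with $d_k=k$ and $r=2$. Given $\zeta$ and the right-hand side, a system with matrix $\bar A+\lambda I$, $\lambda\ge0$, is thus solved exactly in $\mathcal O(N\log N)$ operations.

*Every real extension length.* For any real $T>1$ we have $L=2Tm>M-1$, so $1,q,\dots,q^{M-1}$ are distinct and (3.3) remains valid. Given $e^{\mathrm i\pi/L}$, the chirp transform [5] computes $A^*b$ in $\mathcal O(M\log M)$ operations. Algorithm 1 then has this total cost, whether or not $L$ is an integer.

*Several intervals.* Let $L$ be an integer, and let the sample indices form $r_0$ runs of consecutive integers, disjoint modulo $L$. Each run contributes two triples of the form (3.3). If $\lambda>0$, or if there are at least $N$ samples, the Tikhonov solution costs $\mathcal O(r_0N+L\log L)$ operations.

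## 5. Concluding remarks

The results above are operation counts in exact arithmetic. We have not analysed rounding errors, and we report no experiments. Both approaches pass through $A^*A$, so at a given working precision they may be less accurate than the algorithms of [18].

Algorithm 1 consists of two short recurrences and a fixed number of FFTs, but the numerical stability of those recurrences is open. Algorithm 2 is an asymptotic result. We have not optimized the term $\ell^9$, and the exceptional case of Lemma 4 makes full use of the unit cost model.
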